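# Complete Causal Identification under Partly Lossy Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal abstractions allow one to reason about a detailed system through a coarse representation of its variables. Projected abstractions (Xia & Bareinboim, 2025) let this representation discard causally relevant information, at the price of extra edges in the causal diagram. These edges are assigned variable by variable, although many representations merge only some values and record the others exactly. In this paper, we determine what the exact values are worth. We give a necessary and sufficient graphical criterion for identifying a high-level causal effect from observational and experimental data, for every diagram and every pattern of exact and lossy values. A single exact value can identify an effect that the projected diagram does not. Necessity is proved by combining exponentially many hedges, through inclusion–exclusion, into one pair of indistinguishable models. Finally, we show that deciding identifiability is NP-complete for one outcome and $\Pi_2^p$-complete in general, even when all recorded variables are binary.

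## 1 Introduction

Causal questions are seldom asked at the resolution at which nature operates. Measurements are grouped and summarized before they are analyzed, and conclusions about interventions must be drawn from what remains. A theory of causal abstraction should say which conclusions survive.

For variables recorded in full, the answer is known. Given the diagram of a structural causal model (SCM), an effect is identifiable unless the diagram contains an obstruction called a hedge, and this can be checked in polynomial time (Tian & Pearl, 2002; Shpitser & Pearl, 2006; Huang & Valtorta, 2006). These results extend to clusters of variables (Anand et al., 2023) and to representations satisfying the abstract invariance condition (AIC), under which merged values have the same downstream effects (Xia & Bareinboim, 2024).

Xia & Bareinboim (2025) removed the need for the AIC. They treat the discarded part of each variable as unobserved and record the resulting dependencies in a *partially projected C-DAG*, to which classical identification is then applied.

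This graph marks a whole variable as an AIC violator, whereas information is lost at particular values. A survey records income exactly below a ceiling. A registry names the large insurers and pools the rest. In the running example of Xia and Bareinboim, two cheap insurance plans are merged and the expensive plan is kept as it is. For a unit holding such an exact value, nothing has been discarded, and the dependencies caused by the loss disappear.

In this paper, we ask which effects become identifiable once this is taken into account. The question involves a trade-off. Holding a variable at an exact value removes its extra edges, but the variable can then no longer be summed out. We show that this trade-off, together with one use of subtraction, accounts for every identifiable effect.

Exact values induce context-specific independences. For these, the literature offers sound procedures (Tikka et al., 2019; Chen & Darwiche, 2025), and a complete one when the context variables are roots of the diagram (Mokhtarian et al., 2022). Here the context variables may have arbitrary parents and confounders. Our sufficiency argument adapts the existing procedures. The main contributions are the converse and the exact complexity.

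Sec. 2 formulates the problem, Sec. 3 gives the complete criterion, and Sec. 4 determines its complexity. Proofs are in App. A, and App. B discusses related work and limitations.

### 1.1 Preliminaries

Let $\mathcal G$ be an acyclic diagram with directed and bidirected edges over a set $\mathbf V$. A node may stand for a cluster, which we treat as one variable. Each $V\in\mathbf V$ has a low-level version $V_L$ and a high-level version $V_H=\tau(V_L)$. Domains are finite, and $V_H$ has at least two values. The preimage of a high-level value is its *cell*. We write $h=(h_V)_{V\in\mathbf V}$ for a high-level configuration.

A low-level SCM is *compatible* with $\mathcal G$ if each $V_L$ is a function of its low-level parents $\mathbf{pa}_V$, private noise, and shared exogenous variables $\mathbf u^c_V$. Exogenous variables are independent, and variables that share one are pairwise joined by bidirected edges. We assume positivity: $P(V_H=h_V\mid \mathbf{pa}_V,\mathbf u^c_V)>0$.

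**Definition 1** (Projected Intervention; after Xia & Bareinboim, 2025, Sec. 2.1). The intervention $do(V_H=h_V)$ draws $V_L$ from $P(v_L\mid \tau(v_L)=h_V,\mathbf{pa}_V,\mathbf u^c_V)$. ■

We read their rule as conditioning on the parents' low-level values. If the cell of $h_V$ is a single value, this is an ordinary intervention under any reading.

**Definition 2** (Partially Projected C-DAG; Xia & Bareinboim, 2025, Def. 8). For $\mathbf O\subseteq\mathbf V$, the graph $\mathcal G_{\mathbf O}$ is the closure of $\mathcal G$ under the following rules, for all $W\in\mathbf O$.

1. If $A\to W\to B$, add $A\to B$.
2. If $A\leftrightarrow W\to B$, add $A\leftrightarrow B$ and $W\leftrightarrow B$.
3. If $A\leftarrow W\to B$, add $A\leftrightarrow B$. ■

We write $\mathcal G[\mathbf T]$ for an induced subgraph. Its *c-components* are its components under bidirected edges, and its *sinks* are its childless vertices. Every vertex is its own ancestor. The *c-factor* of $\mathbf T$ is $Q[\mathbf T](h)=P(h_{\mathbf T}\mid do(h_{\mathbf V\setminus\mathbf T}))$.

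## 2 Abstractions with Exact Values

We begin with an extension of the insurance example.

**Example 1.** A company $W$ offers a plan $R$, the plan affects claim approval $X$, and approval affects recovery $Y$. The company is confounded with both approval and recovery:

$$W\to R\to X\to Y,\qquad W\leftrightarrow X,\qquad W\leftrightarrow Y.$$

This is the napkin graph (Pearl & Mackenzie, 2018). Suppose the cheap plans are merged, while the one expensive plan $r_E$ is recorded exactly. The projected C-DAG adds $W\to X$. Then $\{W,X,Y\}$ is a hedge, so this graph does not identify $P(y\mid do(x))$.

However, the low-level napkin formula is valid at any single plan. In particular,

$$P(y\mid do(x))=\frac{\sum_w P(x,y\mid w,r_E)P(w)}{\sum_w P(x\mid w,r_E)P(w)},\tag{1}$$

and every term on the right is available at the high level. ■

The information used in Eq. 1 is known to whoever built the representation.

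**Definition 3** (Signature). A *signature* lists the high-level values of each variable and marks each as *exact* or *lossy*. A map $\tau$ has this signature if the cell of each exact value is a singleton. Lossy cells may have any finite size.

We write $\mathbf V^\dagger$ for the variables that have a lossy value. A variable is *mixed* if it has values of both kinds. It is *censored* if it is mixed and has exactly one lossy value. ■

A top-coded variable is censored. The projected C-DAG is $\mathcal G_{\mathbf V^\dagger}$.

The data are specified by a family $\mathbb Z$ of subsets of $\mathbf V$ with $\emptyset\in\mathbb Z$. For each $\mathbf Z\in\mathbb Z$, we are given $P(\mathbf V_H\mid do(\mathbf z))$ for all high-level values $\mathbf z$.

**Definition 4** (Identification under a Signature). Let $\mathbf x,\mathbf y$ be high-level values of disjoint sets $\mathbf X,\mathbf Y$. Consider all pairs $(\mathcal M_L,\tau)$ in which $\mathcal M_L$ is compatible with $\mathcal G$, $\tau$ has the given signature, and positivity holds. The query $P(\mathbf y\mid do(\mathbf x))$ is *identifiable* if any two such pairs that agree on the data agree on the query. ■

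Xia & Bareinboim (2025, Def. 9 and Thm. 3) allow the high-level model to be any SCM with diagram $\mathcal G_{\mathbf V^\dagger}$. Def. 4 compares only models that actually arise by abstraction with the given signature. By Ex. 1, this identifies strictly more.

## 3 Identification by Pinning

The criterion has two steps. The first removes censored outcomes by subtraction. The second decides which variables to hold at exact values.

Let $\mathbf Y^c$ be the set of censored outcomes whose queried value is the lossy one. For these, taking the queried value is the complement of taking an exact value. For $\mathbf J\subseteq\mathbf Y^c$, let $\mathcal E_{\mathbf J}$ be the event that $\mathbf Y\setminus\mathbf Y^c$ takes its queried values and every member of $\mathbf J$ takes an exact value. Writing $p_{\mathbf J}=P(\mathcal E_{\mathbf J}\mid do(\mathbf x))$, we have

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf J\subseteq\mathbf Y^c}(-1)^{|\mathbf J|}p_{\mathbf J}.\tag{2}$$

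**Definition 5** (Targets). For $\mathbf J\subseteq\mathbf Y^c$, define the following.

- The remaining outcomes are $\mathbf Y_{\mathbf J}=(\mathbf Y\setminus\mathbf Y^c)\cup\mathbf J$.
- The set $\mathbf E_{\mathbf J}$ consists of $\mathbf J$ and the mixed variables of $\mathbf X\cup\mathbf Y$ whose queried value is exact.
- The graph $\mathcal G^{\mathbf J}$ is $\mathcal G_{\mathbf O_{\mathbf J}}$, where $\mathbf O_{\mathbf J}=\mathbf V^\dagger\setminus\mathbf E_{\mathbf J}$.
- The set $\mathbf A_{\mathbf J}$ consists of the ancestors of $\mathbf Y_{\mathbf J}$ in $\mathcal G^{\mathbf J}[\mathbf V\setminus\mathbf X]$.

A *target* is a pair $(\mathbf J,\mathbf S)$ in which $\mathbf S$ is a c-component of $\mathcal G^{\mathbf J}[\mathbf A_{\mathbf J}]$. Its *scope* $\mathrm{sc}(\mathbf S)$ consists of $\mathbf S$ and its parents in $\mathcal G^{\mathbf J}$. ■

In words, the targets are the c-factors from which $p_{\mathbf J}$ is assembled. Each depends only on its scope, so the values of all other variables can be chosen freely.

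**Definition 6** (Pinning, Pinned Hedge, Witness). A *pinning* of a target $(\mathbf J,\mathbf S)$ is a set $\mathbf C$ of mixed variables with

$$\mathbf C\cap\mathrm{sc}(\mathbf S)=\mathbf E_{\mathbf J}\cap\mathrm{sc}(\mathbf S).$$

A *pinned hedge* for $\mathbf C$ is a set $\mathbf F\supsetneq\mathbf S$ such that $\mathcal G_{\mathbf V^\dagger\setminus\mathbf C}[\mathbf F]$ is a single c-component and all its sinks lie in $\mathbf S\cup\mathbf C$.

A *witness* is a pair $(\mathbf C,\mathbf Z)$ in which $\mathbf C$ is a pinning, and $\mathbf Z\in\mathbb Z$ is disjoint from $\mathbf S$ and meets every pinned hedge for $\mathbf C$. ■

Pinning a variable removes the edges that it contributes in Def. 2, which can destroy a hedge. It also makes the variable a permitted sink, which can create one. With observational data alone, a witness is a pinning that has no pinned hedge.

**Theorem 1** (Complete Criterion). The query $P(\mathbf y\mid do(\mathbf x))$ is identifiable if and only if every target has a witness. In that case Alg. 1 computes it from the data. ■

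**Algorithm 1:** Identification under a signature.

1. For each target $(\mathbf J,\mathbf S)$, try each pinning $\mathbf C$ and each $\mathbf Z\in\mathbb Z$ disjoint from $\mathbf S$:
   - Set $\mathbf T=\mathbf V\setminus\mathbf Z$ and work in $\mathcal G_{\mathbf V^\dagger\setminus\mathbf C}$.
   - While possible, shrink $\mathbf T$ by deleting a sink outside $\mathbf S\cup\mathbf C$, or by passing to the c-component containing $\mathbf S$.
   - If $\mathbf T=\mathbf S$, the target is solved, and $Q[\mathbf S]$ is obtained as in App. A.2.
2. If some target is unsolved, return FAIL.
3. Compute each $p_{\mathbf J}$ by Eq. 4 (App. A.2) and return Eq. 2.

**Example 2.** In Ex. 1 the only target has $\mathbf S=\{Y\}$. The empty pinning fails, and $\mathbf C=\{R\}$ yields Eq. 1.

Now suppose instead that plans are recorded exactly and small companies are pooled. If $W$ is not pinned, rule 2 makes $\{W,R,X,Y\}$ a pinned hedge. If $W$ is pinned, $\{W,Y\}$ is one. So the effect is not identifiable, however many companies are named individually. ■

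The second half of Ex. 2 shows why necessity is the difficult direction. A classical counterexample is built on one hedge. Here each pinning may be defeated by a different hedge, and a single pair of models must defeat all of them. We realize each hedge, and each union of hedges, as a signed perturbation of a base model. Their alternating sum vanishes on the data but changes the query.

The theorem also shows that one exact value of a variable is as useful for identification as many. If there are no mixed variables, the criterion is the usual one in $\mathcal G_{\mathbf V^\dagger}$. In that case the projected C-DAG remains complete when only actual abstractions are compared.

## 4 Complexity

Alg. 1 searches over subsets twice, once for $\mathbf J$ and once for $\mathbf C$. Both searches are inherent in the problem.

**Theorem 2** (Complexity of Identification). Given $\mathcal G$, a signature, $\mathbb Z$ and a query, deciding identifiability is $\Pi_2^p$-complete. For queries with one outcome variable, it is NP-complete. Both hardness results hold with observational data, binary high-level variables, and one treatment that is recorded without loss. ■

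In the hard instances, neither the data nor the query involves an intervention on a lossy value. The result therefore does not depend on how such interventions are disambiguated.

**Corollary 1** (No Efficient Substitute). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time construction reduces Def. 4 to ordinary identification in a causal diagram. Unless $\mathrm{NP}=\mathrm{coNP}$, neither identifiability nor non-identifiability has polynomial-size certificates that can be checked in polynomial time. ■

Under these assumptions, no efficient modification of the rules in Def. 2 is complete. Nor can there always be a short derivation or a small obstruction. Useful cases are nevertheless tractable.

**Proposition 1** (Tractable Cases). With $k$ mixed variables, identifiability is decidable in time $4^k$ times a polynomial. It is decidable in polynomial time if $\mathcal G$ has no bidirected edges, every variable has an exact value, the data are observational, and $|\mathbf Y^c|$ is bounded. ■

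## 5 Conclusion

This paper refined projected abstraction inference by recording which values of a representation are exact (Def. 3). Pinning and subtraction identify every effect that can be identified from this information (Thm. 1, Alg. 1). The gain has a computational price: a polynomial-time problem becomes complete for the second level of the polynomial hierarchy (Thm. 2).

## References

- Anand, T. V., Ribeiro, A. H., Tian, J., and Bareinboim, E. Causal effect identification in cluster DAGs. *AAAI*, 2023.
- Bhattacharya, R., Nabi, R., Shpitser, I., and Robins, J. M. Identification in missing data models represented by directed acyclic graphs. *UAI*, 2019.
- Chen, Y. and Darwiche, A. On the granularity of causal effect identifiability. arXiv:2510.16703, 2025.
- Evans, R. J. Margins of discrete Bayesian networks. *Annals of Statistics*, 46, 2018.
- Huang, Y. and Valtorta, M. Identifiability in causal Bayesian networks: A sound and complete algorithm. *AAAI*, 2006.
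- Kivva, Y., Mokhtarian, E., Etesami, J., and Kiyavash, N. Revisiting the general identifiability problem. *UAI*, 2022.
- Lee, S., Correa, J. D., and Bareinboim, E. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.
- Mokhtarian, E., Jamshidi, F., Etesami, J., and Kiyavash, N. Causal effect identification with context-specific independence relations of control variables. *AISTATS*, 2022.
- Pearl, J. and Mackenzie, D. *The Book of Why*. Basic Books, 2018.
- Shpitser, I. and Pearl, J. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
- Stockmeyer, L. J. The polynomial-time hierarchy. *Theoretical Computer Science*, 3, 1976.
- Tian, J. and Pearl, J. A general identification condition for causal effects. *AAAI*, 2002.
- Tikka, S., Hyttinen, A., and Karvanen, J. Identifying causal effects via context-specific independence relations. *NeurIPS*, 2019.
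- Wrathall, C. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3, 1976.
- Xia, K. and Bareinboim, E. Neural causal abstractions. *AAAI*, 2024.
- Xia, K. and Bareinboim, E. Causal abstraction inference under lossy representations. *ICML*, 2025. arXiv:2509.21607.

## A Proofs

### A.1 The Split Graph

Write $V^o=V_H$. For $V\in\mathbf V^\dagger$, let $V^u$ be the position of $V_L$ within its cell. We call these the *parts* of $V$.

The *split graph* has observed vertices $V^o$, hidden vertices $V^u$, and a hidden vertex $U_e$ for each bidirected edge $e$. It has arrows

- from $V^o$ to $V^u$;
- from each part of $W$ to each part of $V$, whenever $W\to V$ in $\mathcal G$;
- from $U_e$ to each part of each endpoint of $e$.

For $\mathbf O\subseteq\mathbf V^\dagger$, let $\bar{\mathcal G}_{\mathbf O}$ be the split graph with $V^u$ deleted for all $V\notin\mathbf O$. A vertex *feeds* $V$ if it has a nonempty directed path to $V^o$ whose interior vertices are hidden.

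**Lemma 1.** In $\mathcal G_{\mathbf O}$, we have $A\to B$ iff $A^o$ feeds $B$ in $\bar{\mathcal G}_{\mathbf O}$. We have $A\leftrightarrow B$ iff some hidden vertex of $\bar{\mathcal G}_{\mathbf O}$ feeds both.

*Proof.* The graph so described contains $\mathcal G$. For $W\in\mathbf O$, every parent of $W^o$ is a parent of $W^u$, and $W^u$ feeds everything that $W^o$ feeds. Hence this graph is closed under the three rules.

Conversely, its directed edges follow from repeated use of rule 1. If $W^u$ feeds $A$ and $B$, rule 3 gives $A\leftrightarrow B$. If $U_e$ feeds both, then each is an endpoint of $e$ or a $\mathcal G_{\mathbf O}$-child of an endpoint in $\mathbf O$. The edge then follows from rule 3 or from at most two uses of rule 2. ∎

Tracing paths backwards gives a locality property. If $\mathbf O$ and $\mathbf O'$ agree on $\mathbf T$ and its $\mathcal G_{\mathbf O}$-parents, then the same vertices feed each member of $\mathbf T$ in both split graphs. In particular, under every pinning, a target $\mathbf S$ keeps its parents and remains bidirected-connected.

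Call $h$ *$\mathbf O$-admissible* if $h_V$ is exact for all $V\notin\mathbf O$.

**Lemma 2.** Let $h$ be $\mathbf O$-admissible.

- (a) $Q[\mathbf T](h)$ is the product of $Q[\mathbf T'](h)$ over the c-components $\mathbf T'$ of $\mathcal G_{\mathbf O}[\mathbf T]$.
- (b) $Q[\mathbf T](h)=Q[\mathbf T](\tilde h)$ for every $\tilde h$ that agrees with $h$ on $\mathbf T$ and its $\mathcal G_{\mathbf O}$-parents.
- (c) If $W$ is a sink of $\mathcal G_{\mathbf O}[\mathbf T]$ and $W\notin\mathbf V^\dagger\setminus\mathbf O$, then $\sum_{h_W}Q[\mathbf T](h)=Q[\mathbf T\setminus\{W\}](h)$. All configurations in this sum are $\mathbf O$-admissible.

*Proof.* A projected intervention removes the kernel of $V^o$ and keeps that of $V^u$. Therefore

$$Q[\mathbf T](h)=\mathbb E_{\mathbf u^c}\sum_{\mathbf v^u}\ \prod_{V\in\mathbf T}P(h_V\mid\mathbf{pa}_V,\mathbf u^c_V)\prod_{V\in\mathbf V^\dagger}P(v^u\mid h_V,\mathbf{pa}_V,\mathbf u^c_V).\tag{3}$$

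When $h_V$ is exact, $V^u$ is constant. The hidden vertices that feed no member of $\mathbf T$ sum out in reverse topological order. What remains involves only the values of $\mathbf T$ and its parents, which gives (b).

By Lemma 1, no remaining hidden variable is shared between c-components. This includes an exogenous variable shared by more than two variables, since those are pairwise adjacent. This gives (a).

In (c), $h_W$ occurs only in the kernel of $W^o$, which sums to one. ∎

### A.2 Proof of Thm. 1: Sufficiency

Fix a target, a pinning $\mathbf C$, and a set $\mathbf Z\in\mathbb Z$ disjoint from $\mathbf S$. Put $\mathbf O=\mathbf V^\dagger\setminus\mathbf C$.

Neither shrinking step of Alg. 1 removes a vertex from a pinned hedge contained in $\mathbf T$. The final $\mathbf T$ is either $\mathbf S$ or a pinned hedge. Thus the loop reaches $\mathbf S$ exactly when $(\mathbf C,\mathbf Z)$ is a witness.

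Number the variables in a topological order, and let $\mathbf T_{\le i}$ denote the members of $\mathbf T$ up to position $i$. Call $\mathbf T$ *available* if the data determine $Q[\mathbf T_{\le i}](h)$ for all $i$ and all $\mathbf O$-admissible $h$.

The set $\mathbf V\setminus\mathbf Z$ is available, since these c-factors are marginals of the data. Deleting a sink outside $\mathbf C$ preserves availability, by Lemma 2(c) applied to each prefix containing it. So does passing to a c-component $\mathbf T'$, because positivity and Lemma 2(a) give

$$Q[\mathbf T'_{\le i}]=\prod_{j\in\mathbf T',\ j\le i}\frac{Q[\mathbf T_{\le j}]}{Q[\mathbf T_{\le j-1}]}.$$

Hence a witness determines $Q[\mathbf S]$ at all $\mathbf O$-admissible configurations.

Every $h\in\mathcal E_{\mathbf J}$ with $h_{\mathbf X}=\mathbf x$ is $\mathbf O_{\mathbf J}$-admissible. Since $\mathbf E_{\mathbf J}\subseteq\mathbf X\cup\mathbf A_{\mathbf J}$, Lemma 2(c) sums out all variables outside $\mathbf X\cup\mathbf A_{\mathbf J}$. Lemma 2(a) then gives

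$$p_{\mathbf J}=\sum_{h_{\mathbf A_{\mathbf J}}\text{ consistent with }\mathcal E_{\mathbf J}}\ \prod_{\mathbf S}Q[\mathbf S](h).\tag{4}$$

By Lemma 2(b), in each factor we may reset the pinned variables outside the scope to exact values. This makes the configuration admissible for that factor's witness. So $p_{\mathbf J}$ is identifiable whenever all targets with this $\mathbf J$ have witnesses. Eq. 2 finishes the proof. ∎

### A.3 A Perturbation Lemma

The *view* of $V$ in $h$ is defined recursively. For each parent $W$ of $V$ in $\mathcal G$, it lists $h_W$, and it also lists the view of $W$ if $h_W$ is lossy. Equivalently, it is the restriction of $h$ to the parents of $V$ in $\mathcal G_{\mathbf O(h)}$, where $\mathbf O(h)$ is the set of variables that are lossy in $h$.

A function of $h$ is *$V$-local* if it depends only on $h_V$ and the view of $V$. Fix strictly positive *base kernels* $q_V(h_V\mid\text{view})$. A $V$-local function $g$ is *centered* if $\sum_{h_V}q_Vg=0$ for every view.

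A *hidden arrow* is an arrow of the split graph with a hidden tail. A *block* is a set $K$ of vertices that is connected by the hidden arrows within it, and in which every hidden vertex has a child. A union of blocks with a common vertex is a block.

A *term* is a block $K$ together with a product $f=\prod_Vf_V$ of $V$-local functions, such that:

- **(T1)** $f_V=1$ unless a part of $V$ lies in $K$;
- **(T2)** $f_V$ is centered if $V^o$ lies in $K$ and has no child in $K$;
- **(T3)** $f(h)=0$ whenever $h_V$ is exact for some $V$ with $V^u\in K$.

Write $\mathbf F(K)=\{V:V^o\in K\}$.

**Lemma 3** (Superposition). Take finitely many terms whose blocks have a common vertex. There is a map $\tau$ with the given signature and, for every small enough $t\ge0$, a compatible positive model such that, for all $\mathbf T$ and $h$,

$$Q[\mathbf T](h)=\Big(\prod_{V\in\mathbf T}q_V\Big)\Big(1+t\sum_{(K,f):\ \mathbf F(K)\subseteq\mathbf T}f(h)\Big).\tag{5}$$

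*Proof.* **Centering.** For a term $(K,f)$, assign $f_V$ to $V^o$ if $V^o\in K$, and otherwise to $V^u$. All other vertices of $K$ receive the factor 1.

If $V^o\in K$ has a child in $K$, use the identity

$$f_V=\sum_a\mathbf 1[h_V=a]\cdot\Big(f_V(a,\text{view})\,\frac{\mathbf 1[h_V=a]-q_V(a\mid\text{view})}{1-q_V(a\mid\text{view})}\Big).$$

The expression in parentheses is centered. Leave it at $V^o$, and move the first indicator to a child of $V^o$ in $K$. The child's factor remains local. If the child is observed, the indicator is a function of its view, so it preserves centering.

Do this for all such $V$ and expand. Each $f$ becomes a finite sum of *pieces* with the same block, in which every observed vertex has a centered factor. Index all pieces by $j$, and write piece $j$ as $\prod_{k\in K_j}\varphi_{j,k}$.

**The model.** Each hidden arrow $\alpha$ carries one sign $b_{\alpha,j}\in\{\pm1\}$ for each $j$. The variable $U_e$ consists of the signs on its outgoing arrows.

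If $h_V$ is lossy, $V_L$ consists of $h_V$, a copy of the view of $V$, and the signs on the arrows leaving $V^u$. If $h_V$ is exact, then $V_L=h_V$ and those signs are read as 0. The map $\tau$ returns $h_V$.

Each variable can compute its view from its low-level parents. Inconsistent stored views never occur, even under projected interventions, and on such inputs we use any positive kernel.

For $k\in K_j$, put

$$\psi_{j,k}=t^{1/|K_j|}\,\varphi_{j,k}\prod_{\alpha}b_{\alpha,j},$$

where $\alpha$ ranges over the hidden arrows within $K_j$ that are incident to $k$. The kernel of vertex $k$ is its base kernel multiplied by $1+\sum_{j:\,k\in K_j}\psi_{j,k}$. The base kernel is $q_V$ for $V^o$, and is uniform on the outgoing signs for a hidden vertex.

These kernels use only the permitted parents, and the multipliers are positive for small $t$. They are normalized at observed vertices by centering. They are normalized at hidden vertices because each $\psi_{j,k}$ there contains an outgoing sign. Realizing the kernels with private noise gives a compatible SCM.

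**The c-factors.** Expand Eq. 3. Each hidden vertex, and each $V^o$ with $V\in\mathbf T$, selects either 1 or one $\psi_{j,k}$. The functions $\varphi_{j,k}$ depend only on $h$, so it remains to average over independent uniform signs.

If exactly one endpoint of a hidden arrow within $K_j$ selects $j$, the corresponding sign occurs once and the average is zero. Since $K_j$ is connected, in a surviving product either all of $K_j$ selects $j$ or none of it does. The blocks share a vertex, so at most one piece is selected.

Piece $j$ can be selected only if $\mathbf F(K_j)\subseteq\mathbf T$. It then contributes $t\prod_k\varphi_{j,k}$, times the indicator that $h_V$ is lossy for all $V^u\in K_j$. Summing over pieces and using (T3) gives Eq. 5. ∎

### A.4 Proof of Thm. 1: Necessity

Among the targets without a witness, choose $(\mathbf J,\mathbf S)$ with $\mathbf J$ minimal under inclusion. Write $\mathbf A=\mathbf A_{\mathbf J}$ and $\bar{\mathbf J}=\mathbf Y^c\setminus\mathbf J$. Let $\mathbf S_0$ be the set of sinks of $\mathcal G^{\mathbf J}[\mathbf S]$.

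**Step 1: Reference values.** Fix a configuration $h^*\in\mathcal E_{\mathbf J}$ with $h^*_{\mathbf X}=\mathbf x$ that is lossy precisely on $\mathbf O_{\mathbf J}$. For each $V$, choose $h'_V\ne h^*_V$, taking it lossy whenever possible.

We claim that

$$\mathbf S_0\cap\mathbf O_{\mathbf J}\subseteq\mathbf Y\setminus\mathbf Y^c.\tag{6}$$

Suppose $V\in\mathbf S_0\cap\mathbf O_{\mathbf J}$ violates this. Then $V\notin\mathbf Y_{\mathbf J}$, so $V$ has a child $B$ in $\mathcal G^{\mathbf J}[\mathbf A]$, and $V^u$ feeds $B$. A hidden parent of $V^o$ in $\bar{\mathcal G}_{\mathbf O_{\mathbf J}}$ would also be a parent of $V^u$. It would put $B$ in $\mathbf S$, although $V$ is a sink.

Hence $V$ has no bidirected edge in $\mathcal G^{\mathbf J}$. Then $\mathbf S=\{V\}$ and $(\mathbf E_{\mathbf J},\emptyset)$ is a witness, a contradiction. This proves Eq. 6.

It follows that $\mathbf S_0\cap\bar{\mathbf J}=\emptyset$. It also follows that, for $V\in\mathbf S_0$, the value $h'_V$ is lossy whenever $h^*_V$ is.

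**Step 2: Base kernels.** Let $m_V(h)$ indicate that $V$ has the same view in $h$ as in $h^*$. Equivalently, $h$ agrees with $h^*$ on the $\mathcal G^{\mathbf J}$-parents of $V$. Fix $\eta\in(0,1)$.

For $V\in\mathbf A\cup\bar{\mathbf J}$, let $q_V$ be uniform with probability $\eta$. With the remaining probability:

- a variable in $\mathbf A\setminus\bar{\mathbf J}$ takes $h^*_V$ if $m_V=1$, and $h'_V$ otherwise;
- a variable in $\bar{\mathbf J}$ takes its lossy value $h^*_V$.

For all other variables, $q_V$ is uniform. Note that $q_V$ ignores the view whenever $V\notin\mathbf A$.

Let $\mathbf M$ be the set of mixed variables outside $\mathrm{sc}(\mathbf S)$. For $V\in\mathbf M$, define

$$\gamma_V=\frac{\mathbf 1[h_V\text{ is lossy}]}{q_V(\text{lossy}\mid\text{view})},\qquad \beta_V=1-\gamma_V.$$

Then $\gamma_V$ vanishes at exact values and $\beta_V$ is centered.

**Step 3: The terms.** Let $K_\emptyset$ consist of the observed parts of $\mathbf S$ and the hidden vertices that feed a member of $\mathbf S$ in $\bar{\mathcal G}_{\mathbf O_{\mathbf J}}$. Put

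$$f_\emptyset=\prod_{V\in\mathbf S}m_V\prod_{V\in\mathbf S_0}\frac{\mathbf 1[h_V=h^*_V]-\mathbf 1[h_V=h'_V]}{q_V}.$$

Let $\mathcal I$ be the set of pairs $i=(\mathbf C,\mathbf Z)$ in which $\mathbf C$ is a pinning and $\mathbf Z\in\mathbb Z$ is disjoint from $\mathbf S$. None is a witness, so for each we can choose a pinned hedge $\mathbf F_i$ for $\mathbf C$ that avoids $\mathbf Z$.

Let $K_i$ consist of the observed parts of $\mathbf F_i$ and the hidden vertices that feed a member of $\mathbf F_i$ in $\bar{\mathcal G}_{\mathbf V^\dagger\setminus\mathbf C}$. By Lemma 1 and locality, $K_\emptyset\subseteq K_i$ are blocks. The childless vertices of $K_i$ correspond to the sinks of the hedge.

Let $\mathbf B_i$ be the set of these sinks outside $\mathbf S$, and let $\mathbf D_i=\{V\in\mathbf M:V^u\in K_i\}$. A sink is not a parent of $\mathbf S$, so

$$\mathbf B_i\subseteq\mathbf C\cap\mathbf M,\qquad \mathbf D_i\subseteq\mathbf M\setminus\mathbf C.\tag{7}$$

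For nonempty $I\subseteq\mathcal I$, let $K_I,\mathbf B_I,\mathbf D_I$ be the corresponding unions over $i\in I$. Discard $I$ if $\mathbf B_I$ meets $\mathbf D_I$. Otherwise put

$$f_I=(-1)^{|I|}f_\emptyset\prod_{V\in\mathbf B_I}\beta_V\prod_{V\in\mathbf D_I}\gamma_V.$$

We check that each $(K_I,f_I)$, including $I=\emptyset$, is a term. The sign is absorbed into the factor of a member of $\mathbf S$, and (T1) is immediate. For (T2), a childless $V^o\in K_I$ has $V\in\mathbf S_0$ or $V\in\mathbf B_I$, and both kinds of factor are centered.

For (T3), let $V$ be mixed with $V^u\in K_I$.

- If $V$ is outside the scope, then $V\in\mathbf D_I$, and $\gamma_V$ vanishes at exact values.
- If $V$ is in the scope, then $V\in\mathbf O_{\mathbf J}$, so $h^*_V$ is lossy. If $V$ is a parent of a member of $\mathbf S$, then $f_\emptyset\ne0$ forces $h_V=h^*_V$. Otherwise $V\in\mathbf S_0$, and $f_\emptyset\neq0$ forces $h_V\in\{h^*_V,h'_V\}$. Both values are lossy by Step 1.

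All blocks contain $K_\emptyset$. Apply Lemma 3, and compare the models for $t=0$ and a small $t>0$.

**Step 4: The data agree.** The data for $\mathbf Z$ are $Q[\mathbf V\setminus\mathbf Z]$. If $\mathbf Z$ meets $\mathbf S$, no term appears in Eq. 5. Otherwise, the terms that appear are those with $I\subseteq\mathcal I_{\mathbf Z}=\{i:\mathbf F_i\cap\mathbf Z=\emptyset\}$.

For $\mathbf N\subseteq\mathbf M$, let $w_{\mathbf N}=\prod_{V\in\mathbf N}\beta_V\prod_{V\in\mathbf M\setminus\mathbf N}\gamma_V$. Say that $i$ *fits* $\mathbf N$ if $\mathbf B_i\subseteq\mathbf N$ and $\mathbf D_i\cap\mathbf N=\emptyset$. Since $\beta_V+\gamma_V=1$,

$$f_I=(-1)^{|I|}f_\emptyset\sum_{\mathbf N:\ \text{every }i\in I\text{ fits }\mathbf N}w_{\mathbf N}.$$

For a discarded $I$, the sum on the right is empty. Let $n(\mathbf N)$ count the members of $\mathcal I_{\mathbf Z}$ that fit $\mathbf N$. Then

$$\sum_{I\subseteq\mathcal I_{\mathbf Z}}f_I=f_\emptyset\sum_{\mathbf N\subseteq\mathbf M}w_{\mathbf N}\,(1-1)^{n(\mathbf N)}.$$

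The set $\mathbf C=\mathbf N\cup(\mathbf E_{\mathbf J}\cap\mathrm{sc}(\mathbf S))$ is a pinning. The pair $(\mathbf C,\mathbf Z)$ lies in $\mathcal I_{\mathbf Z}$ and fits $\mathbf N$ by Eq. 7. So $n(\mathbf N)\ge1$ for every $\mathbf N$, and the sum is zero.

**Step 5: The models disagree on $p_{\mathbf J}$.** Under $do(\mathbf x)$, the probability of an event $\mathcal E$ changes by $t\Delta(\mathcal E)$, where

$$\Delta(\mathcal E)=\sum_{I:\ \mathbf F(K_I)\cap\mathbf X=\emptyset}\ \ \sum_{h\in\mathcal E,\ h_{\mathbf X}=\mathbf x}f_I(h)\prod_{V\notin\mathbf X}q_V.\tag{8}$$

We first show that a nonempty $I$ contributes nothing to $\Delta(\mathcal E_{\mathbf J})$. Pick $i\in I$. If $K_i$ contains $V^u$ for some $V\in\mathbf E_{\mathbf J}$, then $f_I$ vanishes on the range of summation by (T3).

Otherwise, every edge of the hedge $\mathbf F_i$ is an edge of $\mathcal G^{\mathbf J}$. Since $\mathbf S$ is a c-component of $\mathcal G^{\mathbf J}[\mathbf A]$, we have $\mathbf F_i\not\subseteq\mathbf A$. Let $W$ be the topologically last vertex of $\mathbf F_i\setminus\mathbf A$. As $W\notin\mathbf X$, it has no child in $\mathbf A$. So it is a sink of the hedge, and $W\in\mathbf B_I$.

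The event does not constrain $h_W$. On the range of summation, the factors indexed by $V\in\mathbf A$ depend only on $h_{\mathbf A\cup\mathbf X}$. Those indexed by $V\notin\mathbf A$ depend only on $h_V$. Summing over $h_W$ therefore produces the factor $\sum_{h_W}q_W\beta_W=0$.

Now consider $I=\emptyset$, and sum out the variables outside $\mathbf A\cup\mathbf X$. The denominators in $f_\emptyset$ cancel, leaving a polynomial in $\eta$. We evaluate it at $\eta=0$.

In a nonzero summand, each $V\in\mathbf A\setminus\bar{\mathbf J}$ has $h_V\in\{h^*_V,h'_V\}$, and $h_V=h^*_V$ implies $m_V=1$. Since $h'_V$ is lossy for $V\in\mathbf J$, the event forces $h=h^*$ on $\mathbf Y_{\mathbf J}$.

Each vertex of $\mathbf A$ has a directed path in $\mathcal G^{\mathbf J}[\mathbf A]$ to $\mathbf Y_{\mathbf J}$. Interior vertices in $\bar{\mathbf J}\subseteq\mathbf O_{\mathbf J}$ can be skipped, by rule 1. Agreement with $h^*$ propagates backwards along the resulting path. So the only nonzero summand is $h_{\mathbf A}=h^*_{\mathbf A}$, and its value is 1. Thus

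$$\Delta(\mathcal E_{\mathbf J})\to1\quad\text{as }\eta\to0.$$

**Step 6: The models disagree on the query.** Let $\mathcal E'$ be the event that $\mathbf Y\setminus\bar{\mathbf J}$ takes its queried values. Its probability under $do(\mathbf x)$ is $\sum_{\mathbf J'\subseteq\mathbf J}(-1)^{|\mathbf J'|}p_{\mathbf J'}$.

By the minimality of $\mathbf J$ and App. A.2, each $p_{\mathbf J'}$ with $\mathbf J'\subsetneq\mathbf J$ is identifiable. By Step 4, it is the same in both models. Hence $\Delta(\mathcal E')\to(-1)^{|\mathbf J|}$.

The query event differs from $\mathcal E'$ only on configurations in which some $W\in\bar{\mathbf J}$ is exact. In Eq. 8, the combined factor of each $V\notin\mathbf X$ has absolute value at most 1, because $q_V\gamma_V$ is a conditional distribution and $q_V\beta_V=q_V-q_V\gamma_V$. The factor of each $V\in\mathbf X$ is bounded independently of $\eta$, because $q_V$ is uniform.

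Since $W\notin\mathbf S_0$, the combined factor of $W$ at an exact value is at most $\eta$. The number of summands does not depend on $\eta$, so these configurations contribute $O(\eta)$.

Choose $\eta$ small, and then $t>0$ small. The two models agree on all the data and disagree on $P(\mathbf y\mid do(\mathbf x))$. ∎

### A.5 Proofs of Sec. 4

**Proof of Thm. 2.** *Membership.* By Thm. 1, identifiability says that for every $\mathbf J$ there exist witnesses for at most $|\mathbf V|$ targets. The loop in Alg. 1 checks a witness in polynomial time, so the problem is in $\Pi_2^p$. With one outcome there are at most two sets $\mathbf J$, so it is in NP.

*Hardness.* Deciding $\forall\mathbf a\,\exists\mathbf b\ \phi(\mathbf a,\mathbf b)$ for a CNF formula $\phi$ is $\Pi_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976). It is NP-complete when $\mathbf a$ is empty.

We may assume that every clause is nonempty and has only positive or only negative literals. To arrange this, add an existential variable $\bar w$ for each variable $w$, replace $\neg w$ by $\bar w$, and add the clauses $w\vee\bar w$ and $\neg w\vee\neg\bar w$.

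Create a binary censored variable $W_i$ for each Boolean variable. Pinning $W_i$ will mean that it is true. All other variables are binary with exact values only. The edges are:

- $L\to X\to Y$;
- $T^+\leftrightarrow Y$, $T^+\leftrightarrow X$, $T^+\leftrightarrow L$, and $W_i\to T^+$ for all $i$;
- $T^-\leftrightarrow Y$, $T^-\leftrightarrow X$, and $T^-\leftrightarrow W_i$ for all $i$;
- for each positive clause on $i_1,\dots,i_k$, a path of new *positive relays* $T^+\to R^+_1\to\dots\to R^+_k\to L$, with $W_{i_j}\to R^+_j$;
- for each negative clause on $i_1,\dots,i_k$, a path of new *negative relays* $T^-\to R^-_1\to\dots\to R^-_k\to X$, with $W_{i_j}\leftrightarrow R^-_j$;
- $W_i\leftrightarrow Y$ for each universal variable.

The data are observational. The query is the probability, under $do(x)$, that $Y=y$ and every universal $W_i$ takes its lossy value.

Thus $\mathbf Y^c$ is the set of universal variables. For each $\mathbf J\subseteq\mathbf Y^c$ there is one target, $\mathbf S=\{Y\}\cup\mathbf J$. Its pinnings are the sets $\mathbf C\supseteq\mathbf J$ of variables $W_i$.

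The $W_i$ have no parents, so projection adds no directed edges. Every added bidirected edge has $T^+$ or a positive relay as an endpoint, and none touches $L$ or $X$. A positive relay has a bidirected edge iff its $W_i$ is unpinned, in which case it is joined to $T^+$.

We claim that $\mathbf C$ has no pinned hedge iff $\mathbf C\cap\mathbf Y^c=\mathbf J$ and $\mathbf C$ satisfies $\phi$.

Each way of failing this condition produces a pinned hedge.

- If a universal $W_i$ lies in $\mathbf C\setminus\mathbf J$, take $\mathbf S\cup\{W_i\}$.
- If a positive clause is false, take $\mathbf S\cup\{X,L,T^+\}$ together with its relays.
- If a negative clause is false, take $\mathbf S\cup\{X,T^-\}$ together with its relays and its variables, all of which are pinned.

Conversely, suppose $\mathbf C\cap\mathbf Y^c=\mathbf J$ and $\mathbf F$ is a pinned hedge. Every vertex of $\mathbf F$ other than $Y$ and the $W_i$ has a child in $\mathbf F$.

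Suppose first that $\mathbf F$ contains $T^+$, $L$ or a positive relay. Following children gives $L\in\mathbf F$. The only bidirected neighbor of $L$ is $T^+$, so $T^+\in\mathbf F$. Following children again, all relays of some positive clause lie in $\mathbf F$. Each has a bidirected edge, so all variables of that clause are unpinned. The clause is false.

In the remaining case, $\mathbf F$ has only original edges. Each $W_i\in\mathbf F$ is a sink and is therefore pinned. Some vertex of $\mathbf F\setminus\mathbf S$ has a bidirected edge to $\mathbf S$. It cannot be a universal variable, so it is $T^-$ or a negative relay. Following children gives $X\in\mathbf F$, and connectivity then gives $T^-\in\mathbf F$.

So all relays of some negative clause lie in $\mathbf F$. The only original bidirected neighbor of each is its $W_i$, which must lie in $\mathbf F$ and hence be pinned. That clause is false, which proves the claim.

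By Thm. 1, the query is identifiable iff $\forall\mathbf a\,\exists\mathbf b\ \phi$ holds. Without universal variables, $Y$ is the only outcome. ∎

**Proof of Cor. 1.** Ordinary identification is in P, so such a construction would put an NP-hard problem in P. Certificates of identifiability would put a $\Pi_2^p$-hard problem in NP. Certificates of non-identifiability would put an NP-hard problem in coNP. Either implies $\mathrm{NP}=\mathrm{coNP}$. ∎

**Proof of Prop. 1.** There are at most $2^k$ choices for each of $\mathbf J$ and $\mathbf C$, which gives the first claim.

For the second, it suffices to test one pinning per target. Start with the $\mathcal G^{\mathbf J}$-parents of members of $\mathbf S$ that lie in $\mathbf O_{\mathbf J}$. Repeatedly add every $\mathcal G$-child of a current member that lies in $\mathbf V^\dagger\setminus(\mathbf E_{\mathbf J}\cap\mathrm{sc}(\mathbf S))$. Call the result $\mathbf O^*$.

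If $\mathbf O^*$ is empty, no hidden vertex feeds $\mathbf S$, and every pinning gives a witness. Otherwise each member of $\mathbf S$ is fed by a hidden vertex, so it is a $\mathcal G$-child of a starting variable. Hence $\mathbf O^*$ and $\mathbf O_{\mathbf J}$ agree on the scope, and $\mathbf C^*=\mathbf V^\dagger\setminus\mathbf O^*$ is a pinning.

Let $\mathbf C$ be any pinning without a pinned hedge. Suppose a directed path within $\mathbf O^*$ from a starting variable $W$ first meets $\mathbf C$ at $B$. Then $B$ is outside the scope, and $W^u$ feeds both $B$ and a member of $\mathbf S$. So $\mathbf S\cup\{B\}$ is a pinned hedge for $\mathbf C$, a contradiction. Hence $\mathbf O^*\subseteq\mathbf V^\dagger\setminus\mathbf C$.

Now suppose $\mathbf F$ is a pinned hedge for $\mathbf C^*$. Each of its vertices has a bidirected edge, so it is a $\mathcal G$-child of a member of $\mathbf O^*$. It therefore does not lie in $\mathbf C^*\setminus\mathrm{sc}(\mathbf S)$, and so all sinks of $\mathbf F$ lie in $\mathbf S$. Since $\mathcal G_{\mathbf O^*}$ is a subgraph of $\mathcal G_{\mathbf V^\dagger\setminus\mathbf C}$, the set $\mathbf F$ is also a pinned hedge for $\mathbf C$, a contradiction. Thus $\mathbf C^*$ gives a witness whenever any pinning does. ∎

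## B Extended Discussion

### B.1 Related Works

The division of a variable into observed and unobserved parts, the projected intervention, and the projected C-DAG are due to Xia & Bareinboim (2025). The c-factor operations follow Tian & Pearl (2002). Without mixed variables, Thm. 1 takes the form of the general identification criterion of Lee et al. (2019) and Kivva et al. (2022).

The closest algorithm is that of Chen & Darwiche (2025). For each c-component it searches over contexts, and it runs the c-factor recursion without summing over the context variables. Pinning is this idea applied to the split graph. They also introduced the distinction between identifying an effect at particular values and at all values. Their algorithm is proved sound under context-specific independences, and its completeness there is assessed empirically.

The subtraction in Eq. 2 corresponds to the complement rule of Tikka et al. (2019). They prove that deciding non-identifiability is NP-hard for graphs with arbitrary context labels, and they leave completeness open. Thm. 2 gives a stronger lower bound, with a matching upper bound, for the independences created by merging values alone. The complete algorithm of Mokhtarian et al. (2022) requires root context variables, so it does not cover Ex. 1. A similar conflict between holding a variable fixed and summing over it arises for missingness indicators (Bhattacharya et al., 2019).

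The signs in Lemma 3 descend from the parity counterexamples of Shpitser & Pearl (2006), and perturbations of latent variable models were used by Evans (2018). To our knowledge, the exact superposition of such perturbations and their cancellation across all pinnings are new.

### B.2 Limitations

Lossy cells have unrestricted finite size, just as hidden confounders have unrestricted domains in classical identification. For a fixed $\tau$, sufficiency always holds, and necessity holds once the lossy cells are large enough to contain the construction of App. A.3. Knowing that a cell is very small may identify more.

Positivity is imposed on high-level values only, and our counterexamples use deterministic copies inside lossy cells. Finally, the results concern unconditional interventional queries. Conditional and counterfactual queries under a signature remain open.
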